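\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PoR}{\mathit{PoR}}
\newcommand{\bW}{\overline{W}}

\begin{document}
\title{On Optimal Monotone Utility Design for\\ Level-\textit{k} Firms in Large Mixed Oligopoly Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A regulator who does not know production costs can still make every Nash equilibrium of a Cournot market efficient. We determine how much of this power remains when firms reason to a finite depth. The market has concave consumer utility, $n$ private firms with convex costs, and a social planner that secures positive welfare by itself. The regulator designs the planner's utility and every firm's payment, deterministically and so that outputs remain strategic substitutes. Welfare is evaluated in the worst case over costs and level-0 behavior, with firms of level at least $k$, a planner of level at least $k+1$, and ties broken toward lower output. We find the optimal guarantee exactly, for every $k$, as $n\to\infty$. It equals the value of the best declining price schedule with $\lceil k/2\rceil-1$ steps, so two levels of reasoning are worth exactly one price step. An anonymous serial tariff attains this value for every $n$. If the planner alone secures a fraction $\omega$ of the highest possible welfare, the limiting price of rationality is $1/\omega$ for $k\le2$ and $1/\sqrt{\omega}$ for $k=3,4$. With linear demand and a lowest-cost planner, it is asymptotic to $(1+\omega^{-1/(2\lceil k/2\rceil)})^2$ as $\omega\to0$, uniformly in $k$. In that limit, a factor of four remains at every depth.
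\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{arket} rules in electricity and other regulated industries are written long before the participants' costs are known. They are usually judged by their Nash equilibria. By that standard, unknown costs are no obstacle to efficiency: if every producer is paid the consumers' gross utility, every equilibrium maximizes social welfare \cite{LoebMagat}.

This argument requires each firm to predict its rivals correctly. Evidence from experiments \cite{Nagel,StahlWilson} and from electricity markets \cite{Hortacsu} suggests that many decision makers take only a few steps of strategic reasoning. The level-$k$ model describes them as follows:

\textit{Level 0 is a non-strategic starting point, and each higher level acts optimally against the level just below it.}

Yi and Wei \cite{YiWei} apply this model to a duopoly of one private firm and one social planner. They define the \textit{price of rationality} as the ratio of equilibrium welfare to level-$k$ welfare. When the two suppliers share a known cost and a known positive level, they show that tuning one parameter of the planner's utility keeps this ratio at or below one. This raises the prospect that utility design can make up for bounded rationality in general.

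We examine that prospect with many firms, unknown convex costs, and general demand. The regulator may design the utility of every participant. We require the design to be deterministic and \textit{monotone}, meaning that more output by rivals never strengthens a supplier's incentive to produce. This is the familiar strategic-substitutes property of Cournot competition. We ask three questions.

\vspace{5pt}
\noindent\textbf{Question 1.} Is it enough to design the planner's utility?

\vspace{5pt}
\noindent\textbf{Question 2.} Which monotone design gives the best welfare guarantee at reasoning depth $k$?

\vspace{5pt}
\noindent\textbf{Question 3.} What is an additional level worth, and does deep reasoning restore the equilibrium guarantee?

\vspace{5pt}
Our answers are below. The guarantees are worst-case over costs and level-0 behavior. They assume that firms have level at least $k$, that the planner has level at least $k+1$ and secures positive welfare alone, and that ties are broken toward lower output.

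\begin{itemize}
\item First, with sufficiently many Cournot firms, no planner utility prevents level-$k$ play from alternating between zero private output and severe overproduction, unless the planner can serve the whole market (Proposition~\ref{prop:planner}, for linear demand).
\item Second, we solve the monotone design problem as $n\to\infty$, for every $k$ (Theorem~\ref{thm:main}). The optimal guarantee is the value of the best price ladder with $\lceil k/2\rceil-1$ steps. A serial tariff attains it for every $n$. The matching impossibility result allows payments that are firm-specific, nonconcave, discontinuous, and unrestricted in budget.
\item Third, we evaluate this limit in terms of the share $\omega$ of the highest possible welfare that the planner secures alone. The price of rationality is exactly $\omega^{-1/\lceil k/2\rceil}$ for $k\le4$, and is within a factor $\lceil k/2\rceil-1$ of this value for larger $k$ (Theorem~\ref{thm:general}). For linear demand and a lowest-cost planner, we find its asymptotics as $\omega\to0$, uniformly in $k$. Deep reasoning then lowers it to four rather than to one (Theorem~\ref{thm:linear}).
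\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:levelk} define the market and the reasoning model. Section~\ref{sec:design} states the main theorem and constructs the design, and Section~\ref{sec:limits} proves its optimality. Sections~\ref{sec:value} and~\ref{sec:numerical} evaluate the guarantee, and Section~\ref{sec:conclusion} concludes. Two proofs are deferred to the appendices.

\section{Related Work}\label{sec:related}

\subsection{Mixed oligopoly markets}
De Fraja and Delbono \cite{DeFraja} and Cai \textit{et al.} \cite{Cai} show that a public firm or market maker may raise equilibrium welfare by maximizing something else. Yi and Wei \cite{YiWei} carry this idea to level-$k$ play in a duopoly. The instability of simultaneous best responses with many Cournot firms goes back to Theocharis \cite{Theocharis}, and Proposition~\ref{prop:planner} is a simple instance of it. We also use standard monotone comparative statics \cite{Topkis} and the nesting of extremal best responses under strategic substitutes \cite{RoySabarwal}.

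\subsection{Design under bounded rationality}
De Clippel \textit{et al.} \cite{deClippel} relate level-$k$ implementability to incentive compatibility when the designer chooses the message space. Our firms choose only quantities. Chen \textit{et al.} \cite{Chen} show that each additional order of rationality supports a higher revenue benchmark in an auction. Their benchmarks are defined through higher-order beliefs about values, whereas ours is the first-best welfare at every depth. Konda \textit{et al.} \cite{Konda} optimize utilities for finitely many rounds of best responses. Their players move in turn and observe earlier moves, so they do not face the simultaneous miscoordination studied here.

\subsection{Serial sharing and online pricing}
Our tariff combines two known ideas. The first is the serial principle of Moulin and Shenker \cite{MoulinShenker}, who prove that it yields dominance-solvable cost sharing games. With one price step, our allocation is the uniform rationing rule \cite{Sprumont}. The equilibrium efficiency of budget-balanced serial sharing is studied in \cite{Moulin,MoulinConj}.

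The second idea is online pricing with production costs, introduced by Blum \textit{et al.} \cite{Blum} and solved by Huang and Kim \cite{HuangKim}; see also Tan \textit{et al.} \cite{Tan}. Our ladder condition is a step-function form of the condition in \cite{HuangKim}, with buyers and sellers exchanged. We borrow the welfare accounting of \cite{Blum,HuangKim}, and the use of successively better agents in a hard instance from \cite{HuangKim}. The constant four is also their optimal online ratio for linear marginal cost.

\subsection{Research gaps and our contribution}
To our knowledge, earlier work does not determine the best welfare guarantee of a quantity game as a function of reasoning depth. Online lower bounds do not apply directly, because our market has no arrival order and payments may depend on all outputs. Our main technical contribution is to show that, in a large market, level-$k$ reasoning forces such an order on every monotone design. Table~\ref{tab:compare} summarizes the closest models.

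\begin{table*}[t]
\centering
\caption{Closest design problems}
\label{tab:compare}
\begin{tabular}{llll}
\hline
\textbf{Work} & \textbf{Behavior} & \textbf{Designs considered} & \textbf{Result}\\
\hline
Loeb and Magat \cite{LoebMagat} & Fully rational & Surplus subsidy & Efficiency\\
Moulin and Shenker \cite{MoulinShenker} & Iterated dominance & Serial rule & Dominance solvability\\
Huang and Kim \cite{HuangKim} & Sequential arrivals & Online algorithms & Optimal competitive ratio\\
Yi and Wei \cite{YiWei} & Level-$k$, duopoly & One planner parameter & Optimal parameter for known costs\\
\textbf{This work} & Level-$k$, $n$ firms & Deterministic monotone designs & Optimal guarantee for each $k$ as $n\to\infty$\\
\hline
\end{tabular}
\end{table*}

\section{Model}\label{sec:model}

\subsection{Demand side}
Consumers obtain utility $u(q_D)$ from $q_D\ge0$ units of a divisible good. The function $u$ is concave and continuously differentiable, with $u(0)\ge0$ and $u'(0)=b$. A known constant $c\in[0,b)$ bounds private marginal costs from below. We assume that $u(q_D)-cq_D\to-\infty$ as $q_D\to\infty$.

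\subsection{Supply side}
The social planner $B$ produces $q_B\in[0,f]$ at a known continuous convex cost $C_B$, with $C_B(0)=0$. Private firm $i\in\{1,\dots,n\}$ produces $q_i\in[0,\kappa_i]$. Its \textit{type} consists of a finite capacity $\kappa_i\ge0$ and a continuous convex cost $C_i$ such that $C_i(0)=0$ and $C_i(z)-cz$ is nondecreasing.

We write $|q|=\sum_{i=1}^n q_i$ for total private output. Social welfare is
$$W(q)=u(q_B+|q|)-C_B(q_B)-\sum_i C_i(q_i),$$
and $W^*$ denotes its maximum for the given types. Define
\begin{align*}
V(Q)&=\max_{0\le q_B\le f}\{u(q_B+Q)-C_B(q_B)\},\\
\Phi(p)&=\max_{Q\ge0}\{V(Q)-pQ\},\qquad p\in[c,b].
\end{align*}
The function $V$ is continuous and concave, with slope at most $b$. The quantity $\bW(q)=V(|q|)-\sum_iC_i(q_i)\ge W(q)$ is the welfare when the planner responds optimally to the private outputs. Similarly, $\Phi(p)$ is the optimal welfare when private supply is unlimited at unit cost $p$. In particular, $\Phi(b)=V(0)$.

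Except in Corollary~\ref{cor:none}, we assume that $V(0)>0$. The \textit{planner's share} is
$$\omega=V(0)/\Phi(c)\in(0,1].$$
Fix $M>0$ such that $V(Q)-cQ<0$ for all $Q>M$. Every maximizer in the definition of $\Phi$ is at most $M$. Hence $\Phi$ is nonincreasing and $M$-Lipschitz.

\subsection{Utility design}
A \textit{design} consists of a planner utility $U(q)$ and real-valued payments $\tau_i(q_i,q_{-i})$, where $q_{-i}$ includes $q_B$. Firm $i$ maximizes $\tau_i-C_i$. The design is deterministic. It may depend on $u,c,f,C_B,n$ and the depth $k$ defined below, but not on the private types. Every player chooses its smallest best response. A design is \textit{monotone} if:
\begin{enumerate}
\item each $\tau_i$ is upper semicontinuous in $q_i$, and the increment $\tau_i(z',q_{-i})-\tau_i(z,q_{-i})$ is nonincreasing in $q_{-i}$ whenever $z'>z$;
\item the planner's smallest best response exists and is nonincreasing in the private outputs.
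\end{enumerate}

Cournot revenues with concave inverse demand satisfy the first condition, also after adding any continuous tax or subsidy on own output. The planner utilities of \cite{YiWei} satisfy the second for every value of their cooperation parameter.

The Loeb--Magat design, with $\tau_i=u(q_B+|q|)$ and $U=u(q_B+|q|)-C_B(q_B)$, is also monotone. Under it, every player maximizes $W$ in its own coordinate. Since $W$ is concave and its nonseparable part is differentiable, every Nash equilibrium attains $W^*$. Thus monotonicity costs nothing under full rationality.

\subsection{An example in electricity markets}
Following \cite{YiWei}, the planner can be a public generator behind a line of limit $f$. The private firms are generators on the load side, and their fuel prices and available capacities change after the tariff is set. We use the term \textit{linear market} for the case
$$u(q_D)=-\tfrac a2q_D^2+bq_D+m,\qquad C_B(q_B)=cq_B,$$
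where $a>0$, $m\ge0$, and $f\le D:=(b-c)/a$. If $m=0$, then $\omega=1-(1-f/D)^2$.

\section{Level-\textit{k} Reasoning}\label{sec:levelk}

The players know one another's types. The level-0 profile $q^{(0)}$, called the \textit{anchor}, is any feasible profile. For $t\ge1$, each coordinate of $q^{(t)}$ is that player's best response to $q^{(t-1)}$.

\begin{lemma}\label{lem:br}
Under a monotone design, the best response of firm $i$ is nonincreasing in $q_{-i}$. If $C_i(z)=\theta z$, it is also nonincreasing in $\theta$.
\end{lemma}
\begin{proof}
Suppose that raising $q_{-i}$ or $\theta$ moves the best response from $z$ to $z'>z$. By the tie rule, $z'$ is strictly better than $z$ after the change. The gain from $z$ to $z'$ was at least as large before the change, which contradicts the optimality of $z$.
\end{proof}

We first show why payments have to be part of the design.

\begin{proposition}\label{prop:planner}
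Consider the linear market with $f<D$ and Cournot payments. Let $n>4D/(D-f)$, and let every firm have unit cost $c$, capacity $D$, and anchor $D/2$. For any planner utility, private output is zero at every odd level, and $W(q^{(t)})<m$ at every even level $t$.
\end{proposition}
\begin{proof}
A firm's best response is $\frac12\max\{D-q_B-\sum_{j\ne i}q_j,0\}$. If all firms produce at least $(D-f)/2$, this response is zero. If all produce zero, it is at least $(D-f)/2$. Total output at even levels therefore exceeds $2D$, so $W=m+aq_D(D-q_D/2)<m$.
\end{proof}

For $k\ge1$, a \textit{depth-$k$ outcome} is a profile
$$\big(q_B^{(k_B)},q_1^{(k_1)},\dots,q_n^{(k_n)}\big),\qquad k_i\ge k,\quad k_B\ge k+1.$$
The planner's extra level matches the optimal gap found in \cite{YiWei}. Our impossibility result does not depend on the planner's actual level.

A design \textit{guarantees} $\alpha$ at depth $k$ if $W\ge\alpha W^*$ for all types, all anchors, and all depth-$k$ outcomes. The \textit{optimal price of rationality} $\PoR(n,k)$ is the reciprocal of the supremum of $\alpha$ over monotone designs. It compares the best equilibrium guarantee, which is one, with the best level-$k$ guarantee.

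\section{Optimal Utility Design}\label{sec:design}

\subsection{Price ladders and the main theorem}
An \textit{$S$-step ladder} consists of prices and cumulative quotas
$$b\ge p_1\ge\dots\ge p_S\ge p_{S+1}=c,\quad 0=X_0\le\dots\le X_S.$$
It buys the first $X_1$ units at price $p_1$, the next $X_2-X_1$ at price $p_2$, and so on. The welfare net of payments after $s$ steps is
$$A_s=V(X_s)-\sum_{j=1}^sp_j(X_j-X_{j-1}).$$
If supply stops there, firms with unit cost just above $p_{s+1}$ may have been left out. We therefore compare $A_s$ with $\Phi(p_{s+1})$ and define $R_S$ by
\begin{equation}\label{eq:R}
\frac1{R_S}=\max_{\text{$S$-step ladders}}\ \min_{0\le s\le S}\frac{A_s}{\Phi(p_{s+1})}.
\end{equation}
Zero quotas give the value $\omega$, and a positive value requires $X_S\le M$. The maximum is thus attained by compactness. The term $s=0$ shows that $R_S\ge1$.

\begin{theorem}\label{thm:main}
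Fix a market with $V(0)>0$. There is a sequence $\varepsilon_n\to0$, independent of $k$, such that for all $n,k\ge1$,
$$\frac1{R_S}\le\frac1{\PoR(n,k)}\le\frac1{R_S}+\varepsilon_n,\qquad S=\lceil k/2\rceil-1.$$
In particular, $\lim_{n\to\infty}\PoR(n,k)=R_{\lceil k/2\rceil-1}$.
\end{theorem}

The two inequalities follow from Theorems~\ref{thm:achieve} and~\ref{thm:converse}(i). From now on, $S=\lceil k/2\rceil-1$ and $J=S+1$, so that $2S+1\le k\le2S+2$.

\subsection{The serial tariff}
Fix a ladder. Given $q_{-i}$, let $\zeta_{i,s}$ be the unique solution $z\ge0$ of
\begin{equation}\label{eq:load}
z+\sum_{l\ne i}\min\{z,q_l\}=X_s,
\end{equation}
where the sum is over private firms. The \textit{serial tariff} is
$$\tau_i(z,q_{-i})=cz+\sum_{s=1}^S(p_s-p_{s+1})\min\{z,\zeta_{i,s}\},$$
together with $U=u(q_B+|q|)-C_B(q_B)$. One can picture all firms raising output at the same speed, each stopping at its chosen quantity. Every unit earns the ladder price in force when it is produced. The planner maximizes true welfare.

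This design is anonymous. It is monotone because each $\zeta_{i,s}$ is nonincreasing in $q_{-i}$ and $u$ is concave.

Let $\sigma_i(p)$ be the smallest maximizer of $pz-C_i(z)$ on $[0,\kappa_i]$. It is nondecreasing in $p$, and $\sigma_i(c)=0$. We construct an allocation $y$ by filling the steps in order. Start from $y^0=0$ and $z_0=0$. Given $y^s$, set
$$\bar y_i^s=\max\{y_i^s,\sigma_i(p_{s+1})\}.$$
If $s=S$ or $|\bar y^s|<X_{s+1}$, \textit{stop at $s$}, and set $z_{s+1}=\infty$ and $y=y^{s+1}=\bar y^s$. Otherwise, choose a finite $z_{s+1}\ge z_s$ such that
$$y_i^{s+1}=\min\{\bar y_i^s,z_{s+1}\}\quad\text{satisfies}\quad|y^{s+1}|=X_{s+1}.$$
At each filled step $s\ge1$, we have
\begin{equation}\label{eq:inv}
\min\{\sigma_i(p_s),z_s\}\le y_i^s\le z_s.
\end{equation}
Hence $\min\{\bar y_i^s,z_s\}=y_i^s$, which also holds for $s=0$, and $z_{s+1}$ exists by continuity. In both cases,
\begin{equation}\label{eq:rec}
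y_i^{s+1}=\max\big\{y_i^s,\min\{\sigma_i(p_{s+1}),z_{s+1}\}\big\}.
\end{equation}

\begin{lemma}\label{lem:serial}
Under the serial tariff, from every anchor, every private firm $i$ of level at least $2S+1$ produces $y_i$.
\end{lemma}
The proof is in Appendix~\ref{app:serial}. The required depth does not grow with $n$. Since $y$ does not depend on the anchor, the firms need not even agree on level-0 behavior.

\begin{theorem}\label{thm:achieve}
For every $n$, the serial tariff of an optimal $S$-step ladder guarantees $1/R_S$ at depth $k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:serial}, the firms produce $y$ and the planner best responds to $y$. Welfare is therefore $\bW(y)$. Suppose that the construction stops at $s$, and put $\Pi_i=\max_z\{p_{s+1}z-C_i(z)\}\ge0$. Adding and subtracting $p_{s+1}|q|$ in $\bW(q)$ gives
\begin{equation}\label{eq:dual}
W^*\le\Phi(p_{s+1})+\sum_i\Pi_i.
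\end{equation}

For $j\le s+1$, credit firm $i$ with price $p_j$ on its units between $y_i^{j-1}$ and $y_i^j$. By \eqref{eq:rec}, these units lie below $\sigma_i(p_j)$, so every unit is credited at least its marginal cost. Moreover, $y_i\ge\sigma_i(p_{s+1})$, and every unit is credited at least $p_{s+1}$. The firm's credit minus its cost is thus at least $\Pi_i$. Summing over firms gives $\bW(y)\ge A(|y|)+\sum_i\Pi_i$, where
$$A(Y)=V(Y)-\sum_{j=1}^sp_j(X_j-X_{j-1})-p_{s+1}(Y-X_s).$$
If $s=S$, then $|y|=X_S$ and $A(|y|)=A_S$. If $s<S$, then $|y|\in[X_s,X_{s+1}]$, and concavity gives $A(|y|)\ge\min\{A_s,A_{s+1}\}$. Since $\Phi$ is nonincreasing, \eqref{eq:R} yields $A(|y|)\ge\Phi(p_{s+1})/R_S$ in both cases. The claim follows from \eqref{eq:dual} and $R_S\ge1$.
\end{proof}

\section{Limits of Utility Design}\label{sec:limits}

We now show that no monotone design does better in a large market. Let $K=2(b-c)M/V(0)$.

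\begin{theorem}\label{thm:converse}
Suppose that a monotone design for $n$ firms guarantees $\alpha>0$ at depth $k$.

(i) If $N\ge1$ is an integer, $H=N(N+1)$, and $n\ge(5H^{N+1})^{N+1}$, then $\alpha\le1/R_S+K/N$.

(ii) If $H\ge2$ is an integer and $n\ge(5H^{J+1})^{J+1}$, then $\alpha\le\omega^{1/J}(1+K/H)$.
\end{theorem}

The idea is to hide each group of cheap firms in a much larger group of more expensive ones. As long as the expensive firms might produce, the design cannot safely assure the hidden firms of much output. It takes one level to rule out an expensive group, and another for the next group to expand in response. Output assured in this way can never be withdrawn, so the design traces out a ladder.

Throughout this section, we fix the design and note that $\alpha\le1$. We use only \textit{linear profiles}, in which each firm has a constant unit cost in $[c,b]$. The anchor is always full capacity, $q^{(0)}=(f,\kappa_1,\dots,\kappa_n)$. The guarantee implies that
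\begin{equation}\label{eq:guar}
\bW(q^{(j)})\ge\alpha W^*>0\qquad\text{for all }j\ge k.
\end{equation}

\subsection{Comparing levels and type profiles}

\begin{lemma}\label{lem:nest}
For $j\ge t$, we have $q^{(j)}\le q^{(t)}$ if $t$ is even and $q^{(j)}\ge q^{(t)}$ if $t$ is odd. Moreover, $|q^{(j)}|\le M$ whenever $j$ is odd or $j\ge k$.
\end{lemma}
\begin{proof}
Apply the order-reversing best response map $t$ times to $q^{(j-t)}\le q^{(0)}$. For $j\ge k$, \eqref{eq:guar} gives $V(|q^{(j)}|)-c|q^{(j)}|>0$, so $|q^{(j)}|\le M$. Each odd level lies below all later levels.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $t\ge0$ be even. Change the types of some firms so that each changed firm $i$ has a weakly lower unit cost and a capacity $\hat\kappa_i\in[q_i^{(t+1)},q_i^{(t)}]$. Let $\hat q^{(j)}$ denote the new level profiles. Then $\hat q^{(t+1)}\ge q^{(t+1)}$, and $\hat q_i^{(t+2)}\le q_i^{(t+2)}$ for every unchanged firm $i$.
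\end{lemma}
\begin{proof}
We show by induction on $j\le t+1$ that $\hat q^{(j)}\le q^{(j)}$ for even $j$ and $\hat q^{(j)}\ge q^{(j)}$ for odd $j$. The planner and the unchanged firms have the same anchors in both profiles. For them, each inductive step follows from monotonicity of best responses, as does the claim at level $t+2$.

Consider a changed firm $i$. For even $j\le t$, Lemma~\ref{lem:nest} gives $\hat q_i^{(j)}\le\hat\kappa_i\le q_i^{(t)}\le q_i^{(j)}$. For odd $j\le t+1$, it gives $q_i^{(j)}\le q_i^{(t+1)}\le\hat\kappa_i\le\kappa_i$. Thus $q_i^{(j)}$ remains the smallest best response to $q^{(j-1)}$ when only the capacity is reduced. Lowering the cost and replacing $q^{(j-1)}$ by $\hat q^{(j-1)}$ can only raise this response, by Lemma~\ref{lem:br}.
\end{proof}

\subsection{Cost classes}
Fix integers $N\ge1$ and $H\ge2$, and costs $b=\theta_0\ge\dots\ge\theta_N=c$. Put
$$\epsilon=M/H,\qquad\delta_r=M/H^r\quad(0\le r\le N+1).$$
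A firm assigned to \textit{class} $r\in\{0,\dots,N\}$ has unit cost $\theta_r$ and capacity $\delta_r$. Class $r$ is \textit{deterred} at an even level $t$ if at least $H^r$ of its members satisfy $q_i^{(t)}<\delta_{r+1}$. No class is deterred at level 0. By Lemma~\ref{lem:nest}, a deterred class stays deterred at later even levels.

The next lemma shows that a class can be deterred only after enough welfare has been secured.

\begin{lemma}\label{lem:deter}
Let $t\ge0$ be even. Then $\alpha\Phi(b)\le\bW(q^{(t+1)})$. If class $r$ is deterred at level $t+2$, then
$$\alpha\Phi(\theta_r)\le\bW(q^{(t+1)})+(b-c)\epsilon.$$
\end{lemma}
\begin{proof}
For the second claim, choose a set $T$ of $H^r$ members of class $r$ with $q_i^{(t+2)}<\delta_{r+1}$. Reduce the capacity of every private firm outside $T$ to $q_i^{(t+1)}$. Take $j\ge\max\{k,t+2\}$. By Lemmas~\ref{lem:nest} and~\ref{lem:compare}, the new profile satisfies
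\begin{align*}
&\hat q_i^{(j)}=q_i^{(t+1)}&&\text{for }i\notin T,\\
&q_i^{(t+1)}\le\hat q_i^{(j)}\le q_i^{(t+2)}<\delta_{r+1}&&\text{for }i\in T.
\end{align*}
It adds at most $H^r\delta_{r+1}=\epsilon$ private units to $q^{(t+1)}$, and each unit raises $\bW$ by at most $b-c$. On the other hand, $T$ has total capacity $M$ at unit cost $\theta_r$. The new optimal welfare is therefore at least $\Phi(\theta_r)$, and \eqref{eq:guar} gives the claim.

For the first claim, take $T=\emptyset$. No units are added, and the optimal welfare is at least $V(0)=\Phi(b)$.
\end{proof}

\subsection{Hiding the cheap firms}
A design may favor particular firms. It may also use small outputs as signals that identify the cheap ones. The following lemma defeats both possibilities. Define
$$L=H(4H^N+1),\quad n_N=2H^{N+1},\quad n_r=Ln_{r+1}.$$
Then $n_0\le(5H^{N+1})^{N+1}$.

\begin{lemma}\label{lem:hide}
Let $0\le r\le N$, let $P$ be a set of $n_r$ firms, and fix any linear types outside $P$. The firms in $P$ can be assigned to classes $r,\dots,N$, with exactly $n_N$ in class $N$, so that the following holds for all $r'\in\{r,\dots,N-1\}$ and all even $t$:

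$(\ast)$ If class $r'$ is not deterred at level $t$, then the classes above $r'$ produce at most $\epsilon$ in total at level $t+1$.

\noindent Here, firms outside $P$ belong to no class.
\end{lemma}
\begin{proof}
We use downward induction on $r$. For $r=N$, assign all of $P$ to class $N$.

For $r<N$, split $P$ into blocks $P_1,\dots,P_L$ of size $n_{r+1}$. For each $j$, put $P\setminus P_j$ in class $r$ and apply the induction hypothesis to $P_j$. This gives a type profile $I_j$ that satisfies $(\ast)$ for all $r'>r$. It remains to show that some $I_j$ satisfies $(\ast)$ for $r'=r$.

Suppose not. Then for each $j$ there is an even level $t_j$ such that, in $I_j$, class $r$ is not deterred at level $t_j$ and block $P_j$ produces more than $\epsilon$ at level $t_j+1$. Call a firm $i\in P\setminus P_j$ \textit{exceptional for $j$} if, in $I_j$,
$$q_i^{(t_j)}<\delta_{r+1}\qquad\text{or}\qquad q_i^{(t_j+1)}>\delta_N.$$
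Fewer than $H^r$ firms meet the first condition, because class $r$ is not deterred. Fewer than $H^N$ meet the second, by Lemma~\ref{lem:nest}.

Draw an arc from $j$ to $j'$ if $P_{j'}$ contains a firm that is exceptional for $j$. Every out-degree is at most $2H^N$, so every nonempty induced subgraph has a vertex with at most $4H^N$ neighbors. Repeatedly select such a vertex and delete it together with its neighbors. Since $L=H(4H^N+1)$, we obtain a set $\mathcal G$ of $H$ indices with no arcs among them.

Form a profile $I^*$ as follows. Each block $P_j$ with $j\in\mathcal G$ receives its types from $I_j$, all other blocks are in class $r$, and the types outside $P$ stay fixed.

Fix $j\in\mathcal G$. Passing from $I_j$ to $I^*$ changes only firms in the blocks indexed by $\mathcal G\setminus\{j\}$, and none of them is exceptional for $j$. Each moves from class $r$ to a higher class. Its cost weakly falls, and its new capacity lies in
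$$[\delta_N,\delta_{r+1}]\subseteq[q_i^{(t_j+1)},q_i^{(t_j)}],$$
where the outputs refer to $I_j$. By Lemma~\ref{lem:compare}, block $P_j$ produces more than $\epsilon$ at level $t_j+1$ in $I^*$. By Lemma~\ref{lem:nest}, it does so at all later levels.

This holds for every $j\in\mathcal G$. At a sufficiently high level, private output in $I^*$ therefore exceeds $H\epsilon=M$, which contradicts Lemma~\ref{lem:nest}.
\end{proof}

\subsection{Recovering a ladder}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
In each part, we apply Lemma~\ref{lem:hide} with $r=0$ and give any remaining firms zero capacity. Class $N$ must be deterred at level $2S+2$. Otherwise, more than $H^{N+1}$ of its members would each produce at least $\delta_{N+1}$, and output would exceed $M$ at a level $2S+2\ge k$.

\textit{Part (i).} Take $\theta_r=b-r(b-c)/N$. For $0\le s\le S$, let $r_s$ be the lowest class that is not deterred at level $2s$, with $r_s=N$ if there is none. Then $0=r_0\le\dots\le r_S$. Put
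$$p_s=\theta_{r_s},\qquad Z_s=|q^{(2s+1)}|.$$
The prices $p_1,\dots,p_S$ and the quotas $X_s=Z_s$ for $s\ge1$ form a ladder, with $X_0=0$ and $p_{S+1}=c$. We bound $\bW(q^{(2s+1)})$ from both sides.

For the upper bound, write $q^{(2s+1)}$ as the sum of the nonnegative increments $q^{(2j+1)}-q^{(2j-1)}$ for $0\le j\le s$, where $q^{(-1)}=0$. In increment $j$, units from classes at most $r_j$ cost at least $p_j$. Call the remaining units \textit{early}. They cost at least $p_j-(b-c)$.

Fix $r<N$, and consider the indices $j\le s$ with $r_j=r$. If $j^*$ is the last of them, their early units total at most the output of the classes above $r$ at level $2j^*+1$. By $(\ast)$, this is at most $\epsilon$. There are thus at most $N\epsilon$ early units, and total private cost is at least
$$bZ_0+\sum_{j=1}^sp_j(Z_j-Z_{j-1})-N(b-c)\epsilon.$$
Using $b\ge p_1$ when $s\ge1$, and $V(Z_0)-bZ_0\le V(0)$ when $s=0$, we obtain
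\begin{equation}\label{eq:upper}
\bW(q^{(2s+1)})\le A_s+N(b-c)\epsilon.
\end{equation}

For the lower bound, we claim that
\begin{equation}\label{eq:lower}
\alpha\Phi(p_{s+1})\le\bW(q^{(2s+1)})+(b-c)\Big(\epsilon+\frac MN\Big).
\end{equation}
If $s=S$, apply Lemma~\ref{lem:deter} to class $N$. If $s<S$ and $r_{s+1}=0$, use the first claim of that lemma. Otherwise, class $r_{s+1}-1$ is deterred at level $2s+2$, and its cost is $p_{s+1}+(b-c)/N$. Then \eqref{eq:lower} follows from Lemma~\ref{lem:deter} and the Lipschitz bound on $\Phi$.

Since $(N+1)\epsilon=M/N$, inequalities \eqref{eq:upper} and \eqref{eq:lower} give
$$A_s\ge\alpha\Phi(p_{s+1})-2(b-c)M/N\qquad(0\le s\le S).$$
Dividing by $\Phi(p_{s+1})\ge V(0)$ yields $1/R_S\ge\alpha-K/N$.

\textit{Part (ii).} Take $N=J$, and choose the costs so that $\Phi(\theta_r)=V(0)\omega^{-r/J}$. Class 0 is not deterred at level 0, while class $J$ is deterred at level $2J$. Hence, for some $s\le S$, class $s$ is not deterred at level $2s$ and class $s+1$ is deterred at level $2s+2$.

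By $(\ast)$, all but $\epsilon$ private units at level $2s+1$ cost at least $\theta_s$. Thus $\bW(q^{(2s+1)})\le\Phi(\theta_s)+(b-c)\epsilon$. Lemma~\ref{lem:deter} now gives
$$\alpha\Phi(\theta_{s+1})\le\Phi(\theta_s)+2(b-c)\epsilon\le\Phi(\theta_s)(1+K/H).$$
The claim follows because $\Phi(\theta_s)/\Phi(\theta_{s+1})=\omega^{1/J}$.
\end{proof}

The proof uses only the full-capacity anchor and outcomes in which all private firms have the same level. The loss therefore does not rely on differences in depth among the firms.

\section{The Value of Reasoning Depth}\label{sec:value}

Theorem~\ref{thm:main} reduces the large-market design problem to the finite-dimensional program \eqref{eq:R}. It also shows that depths $2J-1$ and $2J$ have the same limiting value. We now estimate this value.

\begin{theorem}\label{thm:general}
In every market with $V(0)>0$,
$$\omega^{-1/J}\le R_S\le\max\{1,S\}\,\omega^{-1/J}.$$
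In particular, $\lim_n\PoR(n,k)$ equals $1/\omega$ for $k=1,2$ and $1/\sqrt\omega$ for $k=3,4$.
\end{theorem}
\begin{proof}
Put $p_0=b$. Every ladder satisfies $A_s\le V(X_s)-p_sX_s\le\Phi(p_s)$. For an optimal ladder, the $J$ ratios in \eqref{eq:R} are positive, and their product is at most $\Phi(b)/\Phi(c)=\omega$. This proves the lower bound. For $S=0$, equality holds by definition.

For $S\ge1$, choose prices with $\Phi(p_s)=V(0)\omega^{-s/J}$. Let $Q_s$ attain $\Phi(p_s)$, and set $X_s=\frac1S\sum_{j=1}^sQ_j$. For $s\ge1$, concavity of $V$ gives
$$A_s\ge\frac1S\sum_{j=1}^s\Phi(p_j)+\Big(1-\frac sS\Big)V(0)\ge\frac{\Phi(p_s)}S.$$
Together with $A_0=\Phi(p_0)$, this proves the upper bound.
\end{proof}

Thus, as $n\to\infty$, no monotone design at depth two guarantees more than excluding the private firms altogether. A third level improves the guarantee from $\omega$ to $\sqrt\omega$. For $k\le4$, Theorem~\ref{thm:converse}(ii) shows that these limits are approached at a polynomial rate in $n$.

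In the linear market, we can identify the leading constant at all depths simultaneously.

\begin{theorem}\label{thm:linear}
In the linear market with $0<\omega<1$, let $g=\omega^{-1/(2J)}$. Then
$$\Big(1-\sqrt{6/\ln(1/\omega)}\Big)(1+g)\le\sqrt{R_S}\le1+g.$$
Consequently, as $\omega\to0$ and uniformly in $k$,
$$\lim_{n\to\infty}\PoR(n,k)=(1+o(1))\Big(1+\omega^{-1/(2\lceil k/2\rceil)}\Big)^2.$$
\end{theorem}
The proof is in Appendix~\ref{app:linear}. As $\omega\to0$, the limiting price of rationality stays bounded exactly when $k$ is at least of order $\ln(1/\omega)$. It tends to four exactly when $k/\ln(1/\omega)\to\infty$.

Finally, we consider a market without a planner.

\begin{corollary}\label{cor:none}
Suppose that $f=0$ and $u(0)=0$. For every fixed $k$, the best guarantee of a monotone design tends to zero as $n\to\infty$. In the linear market, it is at most $1/4+o(1)$ even if $k$ grows arbitrarily fast with $n$.
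\end{corollary}
\begin{proof}
Add a constant $m>0$ to welfare while keeping the design fixed. A guarantee $\alpha\le1$ remains valid, and the new market has $\omega=m/(m+\Phi(c))$, where $\Phi(c)>0$ refers to the original market. Apply Theorem~\ref{thm:main}, whose error term is uniform in $k$, together with Theorem~\ref{thm:general} or~\ref{thm:linear}. Let $n\to\infty$ and then $m\to0$.
\end{proof}

\section{Numerical Studies}\label{sec:numerical}

Table~\ref{tab:values} evaluates the exact formulas of Theorem~\ref{thm:general} with the parameters of \cite{YiWei}, namely $a=b=1$, $c=0.25$, and $m=0$. The third level of reasoning matters most when the planner is small. To guarantee one tenth of optimal welfare for all $n$, the planner needs capacity of about $5.1\%$ of $D$ at depth two, but only about $0.5\%$ at depth three. These are worst-case figures, and particular cost profiles may perform much better.

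\begin{table}[ht]
\centering
\caption{Optimal price of rationality as $n\to\infty$}
\label{tab:values}
\begin{tabular}{ccccc}
\hline
$f$ & $f/D$ & $\omega$ & $k=1,2$ & $k=3,4$\\
\hline
0.15 & 20\% & 0.3600 & 2.78 & 1.67\\
0.0375 & 5\% & 0.0975 & 10.26 & 3.20\\
0.0075 & 1\% & 0.0199 & 50.25 & 7.09\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We determined the best welfare guarantee of deterministic monotone utility design in large mixed oligopolies, at every reasoning depth. Two levels of reasoning support exactly one step of a price ladder, and a serial tariff with a welfare-maximizing planner is optimal in the limit. The same class of designs achieves full efficiency at Nash equilibrium.

The impossibility result needs many firms, and the market sizes in our proof are very large. It does not cover randomized or non-monotone designs, designs tailored to one known interior anchor, or auctions in which firms report cost functions. These cases, the exact guarantee for small $n$, and networks with private firms at several congested buses are natural subjects for further study.

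\appendices

\section{Proof of Lemma~\ref{lem:serial}}\label{app:serial}

Firm $i$'s profit is concave in its output. Its right derivative at $z<\kappa_i$ is positive exactly when $z<\zeta_{i,s}$ and $z<\sigma_i(p_s)$ for some $s\le S$. The smallest best response is therefore
\begin{equation}\label{eq:serialbr}
\max_{1\le s\le S}\min\{\sigma_i(p_s),\zeta_{i,s}\},
\end{equation}
where an empty maximum is zero. For each $s$ up to the stopping index, we prove two statements about the private outputs:
\begin{align*}
(a_s)\quad&q^{(t)}\ge y^s\quad\text{for all }t\ge2s,\\
(b_s)\quad&q^{(t)}\le\bar y^s\quad\text{for all }t\ge2s+1.
\end{align*}
Statement $(a_0)$ is immediate.

\textit{i) $(a_s)$ implies $(b_s)$.} Consider a belief $q\ge y^s$ and the $j$th term of \eqref{eq:serialbr}. If $j>s$, this term is at most $\sigma_i(p_{s+1})$. If $j\le s$ and $\sigma_i(p_j)\le z_j$, it is at most $y_i^j$ by \eqref{eq:inv}.

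If $j\le s$ and $\sigma_i(p_j)>z_j$, then $y_i^j=z_j$. Since $y_l^j\le\min\{z_j,q_l\}$ for every $l\ne i$,
$$z_j+\sum_{l\ne i}\min\{z_j,q_l\}\ge|y^j|=X_j.$$
By \eqref{eq:load}, $\zeta_{i,j}\le z_j=y_i^j$. Every term is thus at most $\bar y_i^s$.

\textit{ii) For $s<S$, $(a_s)$ and $(b_s)$ imply $(a_{s+1})$.} Consider a belief $q\le\bar y^s$, and let $x=\min\{\sigma_i(p_{s+1}),z_{s+1}\}$. Then $x\le y_i^{s+1}$. For $l\ne i$, we have $\min\{x,q_l\}\le\min\{z_{s+1},\bar y_l^s\}=y_l^{s+1}$. Hence
$$x+\sum_{l\ne i}\min\{x,q_l\}\le|y^{s+1}|\le X_{s+1}.$$
It follows that $\zeta_{i,s+1}\ge x$, so the best response is at least $x$. Combining this with $(a_s)$ and \eqref{eq:rec} proves $(a_{s+1})$. This step also applies when $z_{s+1}=\infty$.

If the construction stops at $s<S$, then $y=y^{s+1}=\bar y^s$. Statements $(a_{s+1})$ and $(b_s)$ give $q^{(t)}=y$ for all $t\ge2s+2$, and $2s+2\le2S$. If it stops at $S$, then $y=\bar y^S=y^S$ because $\sigma_i(c)=0$. Statements $(a_S)$ and $(b_S)$ give $q^{(t)}=y$ for all $t\ge2S+1$.\qed

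\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\textit{i) Normalization.} Put $D'=D-f$, which is positive since $\omega<1$. For $Q\le D'$,
$$V(Q)-cQ=V(0)+a(D'Q-Q^2/2),$$
and $Q=D'$ maximizes $V(Q)-cQ$ over all $Q\ge0$. Truncating quotas at $D'$ and prices at $c+aD'$ lowers no $A_s$ and changes no $\Phi(p_s)$. We may therefore restrict attention to such ladders. With $\mu=\sqrt{2V(0)/a}$, define
$$x_s=X_s/\mu,\qquad v_s=\big(D'-(p_s-c)/a\big)/\mu.$$
Then $0\le v_1\le\dots\le v_J=\sqrt{g^{2J}-1}$, and
\begin{align*}
\Phi(p_s)/V(0)&=1+v_s^2,\\
E_s:=A_s/V(0)&=1+2\sum_{j=1}^sv_j(x_j-x_{j-1})-x_s^2.
\end{align*}
In particular, $E_0=1$ and
\begin{equation}\label{eq:step}
E_s-E_{s-1}=(x_s-x_{s-1})(2v_s-x_s-x_{s-1}).
\end{equation}

\textit{ii) Upper bound.} For $1\le s\le S$, take $v_s=v_Jg^{s-J}$ and $x_s=gv_s/(1+g)$. Since $x_1\le v_1$, we have $E_1\ge1+x_1^2$ when $S\ge1$. For $s\ge2$, we have $x_s+x_{s-1}=v_s$, so the right side of \eqref{eq:step} is $x_s^2-x_{s-1}^2$. Hence, for $1\le s\le S$,
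$$E_s\ge1+x_s^2=1+\frac{v_{s+1}^2}{(1+g)^2}\ge\frac{1+v_{s+1}^2}{(1+g)^2}.$$
For $s=0$, the same final bound holds because $v_1\le g$. Thus $R_S\le(1+g)^2$.

\textit{iii) Lower bound.} Take an optimal ladder. For $s\ge1$, summation by parts gives
$$E_s=1+2v_sx_s-x_s^2-2\sum_{j=1}^{s-1}(v_{j+1}-v_j)x_j.$$
Replacing each $x_s$ by $\min\{x_s,v_s\}$ keeps the quotas ordered and lowers no $E_s$. We may thus assume that $x_s\le v_s$. By \eqref{eq:step}, $E_s$ is then nondecreasing in $s$.

Put $\lambda=\sqrt{R_S}$, $w_s=\sqrt{E_s}$, $\rho_s=w_s/w_{s-1}\ge1$, and $\xi_s=x_s/w_s$. By \eqref{eq:R}, $v_{s+1}\le\lambda w_s$ for $0\le s\le S$. Dividing \eqref{eq:step} by $w_{s-1}^2$ gives $\rho_s^2-1\le F_1F_2$, where
$$F_1=\rho_s\xi_s-\xi_{s-1}\ge0,\quad F_2=2\lambda-\rho_s\xi_s-\xi_{s-1}\ge0.$$
By the arithmetic--geometric mean inequality,
$$(\rho_s+1)F_1+(\rho_s-1)F_2\ge2(\rho_s^2-1).$$
The left side equals $2\rho_s(\xi_s-\xi_{s-1})+2\lambda(\rho_s-1)$. Writing $\nu=\lambda-1\ge0$, we obtain
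\begin{equation}\label{eq:xi}
\xi_s-\xi_{s-1}\ge h(\rho_s),\qquad h(\rho)=\rho+\frac\nu\rho-1-\nu.
\end{equation}

Write $\lambda=(1-\eta)(1+g)$. We may assume that $\eta>0$. Theorem~\ref{thm:general} gives $\lambda\ge g$, so $\eta\le1/(1+g)$. The function $h$ is convex in $\ln\rho$. Bounding it by its tangent at $\rho=g$ and summing \eqref{eq:xi} yields
$$\xi_S\ge S\,h(g)+(g-\nu/g)\ln(w_S/g^S).$$
Here $\xi_S\le v_J/w_S\le\lambda\le1+g$ and $0\le g-\nu/g\le g$. Moreover,
$$h(g)=(g-1)(g-\nu)/g=\eta(1+g)(1-1/g).$$
The last ladder condition gives $\lambda w_S\ge g^J$, so $w_S/g^S\ge g/(1+g)\ge1/2$. Therefore,
$$S\eta(1+g)(1-1/g)\le1+g+g\ln2\le2(1+g),$$
and hence $J\eta(1-1/g)\le3$. Since $g\le1/\eta$, we also have $\ln g\le g-1\le(1-1/g)/\eta$. It follows that $\eta^2J\ln g\le3$. Finally, $J\ln g=\frac12\ln(1/\omega)$, so $\eta\le\sqrt{6/\ln(1/\omega)}$.

The asymptotic formula follows from these two bounds and Theorem~\ref{thm:main}.\qed

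\end{document}
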